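# A Short Proof of Strong Convergence under an Error Bound in Split Feasibility Problems for Countable Families of Asymptotically Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Deng's theorem that, under an error bound, his algorithm for a consistent split feasibility problem converges strongly in Hilbert spaces. Only one of his two error bounds is needed. The relaxation parameters must stay away from the upper end of their interval: the original proof uses this tacitly, and an example shows that the statement is false without it. His companion theorem on weak convergence is shown to fail in infinite dimensions, and a corrected version is proved.

## 1. Introduction

The split feasibility problem goes back to Censor and Elfving [1] and serves as a model for inverse problems such as image reconstruction [2]. Given real Hilbert spaces $H_1,H_2$, sets $C\subset H_1$ and $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$, one seeks a point of

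$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

Deng [3] studied the case in which $C$ and $Q$ are the common fixed point sets of two countable families of asymptotically strict pseudocontractions. His main result, [3, Theorem 8], asserts the strong convergence of an iterative algorithm under two error bounds. Our aim is to give a short proof of this result (Theorem 5).

One correction to the statement is unavoidable. The printed condition on the relaxation parameters is $\alpha_n\in(\delta,1-\beta)$, but the passage from (30) to (31) in [3] requires $\sup_n\alpha_n<1-\beta$. Example 7 shows that the theorem is false under the printed condition alone. We therefore make this requirement explicit, and we add no other assumption.

## 2. Preliminaries

We write $F(T)$ for the fixed point set of a mapping $T$, $d(x,\Gamma)$ for the distance from $x$ to $\Gamma$, and $\rightharpoonup$ for weak convergence.

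**Definition 1.** Let $H$ be a real Hilbert space, $\theta\in[0,1)$, and $1\le k_m\to1$. A mapping $T:H\to H$ is a *$(\theta,\{k_m\})$-asymptotically strict pseudocontraction* if, for all $x,y\in H$ and $m\ge1$,

$$\|T^mx-T^my\|^2\le k_m\|x-y\|^2+\theta\|(I-T^m)x-(I-T^m)y\|^2. \tag{2}$$

*Remark 2* (cf. [4]). Taking square roots in (2) gives

$$\|T^mx-T^my\|\le\sqrt{k_m}\,\|x-y\|+\sqrt\theta\,\bigl(\|x-y\|+\|T^mx-T^my\|\bigr).$$

Hence all powers of $T$ share the Lipschitz constant $(\sup_m\sqrt{k_m}+\sqrt\theta)/(1-\sqrt\theta)$. In particular, $F(T)$ is closed.

The algorithm below descends from that of Moudafi [5] for two demicontractive mappings. Chang et al. [6] treated finite families of asymptotically strict pseudocontractions. Deng [3] passed to countable families by using the mappings in the order $1;\ 1,2;\ 1,2,3;\ldots$. Simpler treatments of related algorithms for finitely many mappings, without powers, were given by Wang and Cui [7] and Cegielski [8]. We know of no earlier simplification of the countable case.

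In Deng's order, the time between two uses of a mapping is unbounded. We handle this with the Cauchy–Schwarz argument that Tseng [9] used for projections in quasi-cyclic order. The error bound, and the Cauchy sequence argument that goes with it, follow Senter and Dotson [10]. The triangle inequality that passes from the powers of a mapping to the mapping itself is standard; see Schu [11].

The next lemma is a form of the usual estimate for a Landweber step (cf. [5, 8]). It covers both halves of the iteration.

**Lemma 3.** *Let $B:H\to H'$ be a bounded linear operator between real Hilbert spaces. Let $k\ge1$, $\theta\in[0,1)$, and $t>0$ with $t\|B\|^2\le1$. If $z\in H$ and $w\in H'$ satisfy $\|Bz+w\|^2\le k\|Bz\|^2+\theta\|w\|^2$, then*

$$\|z+tB^*w\|^2+t\bigl(1-\theta-t\|B\|^2\bigr)\|w\|^2\le k\|z\|^2. \tag{3}$$

*Proof.* Expanding the hypothesis and using $t\|Bz\|^2\le\|z\|^2$, we get

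$$2t\langle Bz,w\rangle\le(k-1)\|z\|^2-t(1-\theta)\|w\|^2.$$

Insert this into $\|z+tB^*w\|^2\le\|z\|^2+2t\langle Bz,w\rangle+t^2\|B\|^2\|w\|^2$. □

## 3. Main Results

Our standing assumptions are the following.

(a) $H_1$ and $H_2$ are real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear.

(b) For each $i\ge1$, the mappings $S_i:H_1\to H_1$ and $T_i:H_2\to H_2$ are asymptotically strict pseudocontractions with constants $(\beta,\{k_m^{(i)}\})$ and $(\mu,\{k_m^{(i)}\})$, respectively, and $\sum_i\sum_m(k_m^{(i)}-1)<\infty$.

(c) $C=\bigcap_iF(S_i)$, $Q=\bigcap_iF(T_i)$, and $\Gamma\ne\emptyset$.

(d) $\gamma>0$, $\gamma\|A\|^2<1-\mu$, and $0<\inf_n\alpha_n\le\sup_n\alpha_n<1-\beta$.

The families in [3] satisfy (b), because (2) remains true when the individual constants are replaced by the suprema and maxima used there. By Remark 2, $\Gamma$ is closed.

Put $\tau_m=m(m-1)/2$. Since $\tau_{m+1}=\tau_m+m$, each $n\ge1$ can be written uniquely as $n=\tau_{m_n}+i_n$ with $1\le i_n\le m_n$. Starting from any $x_1\in H_1$, the algorithm of [3] is

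$$\begin{aligned}u_n&=x_n+\gamma A^*a_n,&\qquad a_n&=(T_{i_n}^{m_n}-I)Ax_n,\\ x_{n+1}&=u_n+\alpha_nb_n,& b_n&=(S_{i_n}^{m_n}-I)u_n.\end{aligned} \tag{4}$$

Set $r_n=(\|a_n\|^2+\|b_n\|^2)^{1/2}$.

**Lemma 4.** *Under* (a)–(d), *the iteration* (4) *has the following properties:*

(I) *there is $M\ge1$ such that $\|x_n-q\|\le M\|x_l-q\|$ for all $q\in\Gamma$ and $n\ge l$;*

(II) $\sum_nr_n^2<\infty$.

*Proof.* Let $\kappa_n=k_{m_n}^{(i_n)}$. The pairs $(i_n,m_n)$ are distinct, so $M:=\prod_n\kappa_n$ is finite by (b). For $q\in\Gamma$, inequality (2) allows us to apply Lemma 3 with $k=\kappa_n$ and

$$(B,z,w,t,\theta)=(A,\,x_n-q,\,a_n,\,\gamma,\,\mu)\quad\text{or}\quad(I,\,u_n-q,\,b_n,\,\alpha_n,\,\beta).$$

By (d), there is thus a constant $c>0$ such that

$$\|u_n-q\|^2+c\|a_n\|^2\le\kappa_n\|x_n-q\|^2,\qquad \|x_{n+1}-q\|^2+c\|b_n\|^2\le\kappa_n\|u_n-q\|^2.$$

Since $\kappa_n\ge1$, these give $\|x_{n+1}-q\|^2+cr_n^2\le\kappa_n^2\|x_n-q\|^2$. Iterating, we obtain

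$$\|x_n-q\|^2+c\sum_{j=l}^{n-1}r_j^2\le M^2\|x_l-q\|^2\qquad(n\ge l), \tag{5}$$

which contains both assertions. □

**Theorem 5.** *Assume* (a)–(d), *and let $\{x_n\}$ be defined by* (4). *Suppose that there are an index $i_0$ and a nondecreasing function $f:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that*

$$f(d(x_n,\Gamma))\le\|u_n-S_{i_0}u_n\|\qquad(n\ge1). \tag{6}$$

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* Write $S=S_{i_0}$, let $L$ be a common Lipschitz constant of its powers, and put $\rho=\inf_nd(x_n,\Gamma)$.

Let $m\ge i_0$ and $n=\tau_m+i_0$. Step $n$ uses $S^m$, and step $n+m$ uses $S^{m+1}$. The triangle inequality along the points $u_n,\ u_{n+m},\ S^{m+1}u_{n+m},\ S^{m+1}u_n,\ Su_n$ gives

$$f(\rho)\le\|u_n-Su_n\|\le(1+L)\|u_{n+m}-u_n\|+\|b_{n+m}\|+L\|b_n\|. \tag{7}$$

Because $u_{j+1}-u_j=\alpha_jb_j+\gamma A^*a_{j+1}$, the right side is at most $K\sum_{j=n}^{n+m}r_j$, where $K=(1+L)(2+\gamma\|A\|)$. By the Cauchy–Schwarz inequality,

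$$\frac{f(\rho)^2}{m+1}\le K^2\sum_{j=\tau_m+i_0}^{\tau_{m+1}+i_0}r_j^2. \tag{8}$$

Sum over $m\ge i_0$. Each $j$ occurs at most twice, so the right sides have a finite sum by Lemma 4(II). The harmonic series diverges, so $f(\rho)=0$, and hence $\rho=0$.

Given $\varepsilon>0$, we can therefore choose $l$ and $q\in\Gamma$ with $\|x_l-q\|<\varepsilon/M$. By Lemma 4(I), $\|x_n-q\|<\varepsilon$ for all $n\ge l$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed set $\Gamma$. □

*Remark 6.* The proof of the main theorem is now complete. It uses one estimate for both half-steps and needs no auxiliary lemma on recursive inequalities. It also dispenses with the second error bound of [3], namely $h(d(Ax_n,Q))\le\|Ax_n-T_{i_0}Ax_n\|$.

In addition, it bypasses [3, Lemma 7(II)], which asserts that the residuals of each $S_i$ and $T_i$ tend to zero along the steps that use them. The argument for that assertion has a gap. Formula (36) of [3] treats step $n-1$ as the previous use of $S_{i_n}$, whereas that use occurs $m_n-1$ steps earlier. The relation $\|u_{n+1}-u_n\|\to0$ does not control the displacement over such intervals.

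The following example shows that the upper bound in (d) cannot be weakened to $\alpha_n<1-\beta$.

*Example 7.* Let $H_1=H_2=\mathbb R$ and $A=I$, and let $P$ be the projection onto $[-1,1]$. Take $T_i=P$ and $S_i=-P$ for all $i$, with $\beta=\mu=0$ and $k_m^{(i)}=1$. Then $Q=[-1,1]$ and $\Gamma=\{0\}$. Choose $\gamma=1/2$, $x_1=1$, and $\alpha_n=1-2^{-n-2}\in(1/2,1)$. The iterates stay in $[-1,1]$, we have $u_n=x_n$, and

$$x_{n+1}=\begin{cases}x_n,&m_n\text{ even},\\-(1-2^{-n-1})x_n,&m_n\text{ odd}.\end{cases}$$

All the printed hypotheses of [3, Theorem 8] hold, with $f(r)=h(r)=r$. However, $|x_n|\ge1-\sum_{j\ge1}2^{-j-1}=1/2$, and the sign changes infinitely often. So $\{x_n\}$ diverges.

We turn to the companion result [3, Theorem 10]. It concerns nonexpansive mappings and the iteration without powers,

$$u_n=x_n+\gamma A^*(T_{i_n}-I)Ax_n,\qquad x_{n+1}=u_n+\alpha_n(S_{i_n}-I)u_n, \tag{9}$$

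and asserts that the whole sequence converges weakly, with no error bound. Example 9 refutes this. The following version is true.

**Theorem 8.** *Let all $S_i$ and $T_i$ be nonexpansive, and assume* (a), (c), *and* (d) *with $\beta=\mu=0$. Let $\{x_n\}$ be defined by* (9). *Then there is $x^*\in\Gamma$ such that, for each fixed $i\ge1$, $x_{\tau_m+i}\rightharpoonup x^*$ as $m\to\infty$. If $H_1$ is finite dimensional, then $x_n\to x^*$.*

*Proof.* The proof of Lemma 4 applies with the powers $m_n$ replaced by $1$ and with $\kappa_n=M=1$. Thus $\|x_n-q\|$ is nonincreasing for each $q\in\Gamma$, and $r_n\to0$. Put $z_m=x_{\tau_m+1}$. For fixed $i$, both $x_{\tau_m+i}-z_m$ and $u_{\tau_m+i}-z_m$ tend to zero. By nonexpansiveness, $z_m-S_iz_m\to0$ and $Az_m-T_iAz_m\to0$.

The demiclosedness principle [12, Lemma 2] states that if $T$ is nonexpansive on a Hilbert space, $v_m\rightharpoonup v$, and $v_m-Tv_m\to0$, then $Tv=v$. Hence every weak cluster point of the bounded sequence $\{z_m\}$ lies in $\Gamma$. If $p$ and $q$ are two such points, then $\|z_m-p\|^2-\|z_m-q\|^2$ converges. So $\langle z_m,p-q\rangle$ converges, which forces $p=q$. This proves the first assertion. In finite dimensions $z_m\to x^*$, and the monotonicity of $\|x_n-x^*\|$ gives the second. □

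*Example 9.* We show that, under the hypotheses of Theorem 8, the whole sequence need not converge weakly. As in known divergence examples for projections (see, e.g., [13]), we imitate rotations by many small steps.

Let $H_1=H_2$ have the orthonormal basis $g,e_1,e_2,\ldots$. Take $A=T_i=I$, $\gamma=\alpha_n=1/2$, and $x_1=e_1$. For orthonormal $v,w$, let $R(v,w,\varphi)$ rotate their plane through the angle $\varphi$ from $v$ towards $w$ and fix its orthogonal complement.

Fix an integer $k_0\ge1$. We list operators $R_1,R_2,\ldots$ in consecutive stages $k=1,2,\ldots$. With $p=2^{k+k_0}$, stage $k$ consists of three consecutive blocks:

(i) $p^3$ copies of $R(e_{2k},g,2\pi/p^3)$;

(ii) the rotation $R(e_{2k-1},e_{2k},\pi/(2p^2))$, then $p^2-1$ copies of $I$, then the inverse of that rotation;

(iii) the same as (ii), with $(e_{2k},e_{2k+1})$ in place of $(e_{2k-1},e_{2k})$.

Let $S_i=R_i^2$. These are linear isometries, so $0\in\Gamma$. Iteration (9) reads $x_{n+1}=U_{i_n}x_n$, where $U_i=(I+R_i^2)/2$. We compare it with the sequence $y_1=e_1$, $y_{n+1}=R_{i_n}y_n$.

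Call the steps with $m_n=m$ *round $m$*. This round applies $R_1,\ldots,R_m$ in order, and we assign it to the block containing position $m$. Each block has product $I$. So, within a round, $\{y_n\}$ enters every block at the starting point of that round, and only the last, possibly incomplete, block can cause a net displacement.

Suppose that the rounds of stage $k$ begin at $e_{2k-1}$, as they do for $k=1$. The rounds of (i) leave this point fixed. Each of the first $p^2$ rounds of (ii) turns it through $\pi/(2p^2)$, and the last has no net effect, so it arrives at $e_{2k}$. Likewise, the rounds of (iii) carry it to $e_{2k+1}$. By induction, this describes every stage.

In particular, every round starts at a point orthogonal to $g$. On the other hand, the first round of (iii) starts at $e_{2k}$, and so it passes through $g$ after $p^3/4$ steps of block (i) of stage $k$. Thus $\langle y_n,g\rangle$ takes each of the values $0$ and $1$ infinitely often.

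Since $\|U_i\|\le1$,

$$\sup_n\|x_n-y_n\|\le E:=\sum_n\|(U_{i_n}-R_{i_n})y_n\|. \tag{10}$$

If $R_i$ has angle $\varphi$, then $U_i=(\cos\varphi)R_i$ on its plane and $U_i=R_i$ on the complement. A step using $R_i$ therefore contributes at most $\varphi^2/2$ to $E$. A block contributes nothing in a round whose starting point is orthogonal to its plane. For the blocks of stage $k$, this gives the following bounds, with absolute constants.

- Block (i) contributes only in the $2p^2+2$ rounds of (ii) and (iii) of that stage, and contributes $O(p^{-3})$ in each.
- Blocks (ii) and (iii) contribute only in the $O(p^3)$ rounds of stages $k$ and $k+1$, and contribute $O(p^{-4})$ in each.

Hence $E=\sum_kO(2^{-k-k_0})<1/4$ for large $k_0$. Then $\langle x_n,g\rangle$ is infinitely often below $1/4$ and infinitely often above $3/4$, so $\{x_n\}$ does not converge weakly.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

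[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] W.-Q. Deng, "The split feasibility problems for countable families of asymptotically strict pseudocontractions," *Abstract and Applied Analysis*, vol. 2013, Article ID 817943, 2013.

[4] T. H. Kim and H. K. Xu, "Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions," *Nonlinear Analysis*, vol. 68, pp. 2828–2836, 2008.

[5] A. Moudafi, "The split common fixed-point problem for demicontractive mappings," *Inverse Problems*, vol. 26, Article ID 055007, 2010.

[6] S. S. Chang, Y. J. Cho, J. K. Kim, W. B. Zhang, and L. Yang, "Multiple-set split feasibility problems for asymptotically strict pseudocontractions," *Abstract and Applied Analysis*, vol. 2012, Article ID 491760, 2012.

[7] F. Wang and H. Cui, "Convergence of a cyclic algorithm for the split common fixed point problem without continuity assumption," *Mathematical Modelling and Analysis*, vol. 18, pp. 537–542, 2013.

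[8] A. Cegielski, "Strict pseudocontractions and demicontractions, their properties and applications," arXiv:2307.07337, 2023.

[9] P. Tseng, "Successive projection under a quasi-cyclic order," Report LIDS-P-1938, Massachusetts Institute of Technology, 1990.

[10] H. F. Senter and W. G. Dotson, Jr., "Approximating fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 44, pp. 375–380, 1974.

[11] J. Schu, "Iterative construction of fixed points of asymptotically nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 158, pp. 407–413, 1991.

[12] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[13] E. Kopecká and A. Paszkiewicz, "Strange products of projections," arXiv:1508.05029, 2015.
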